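# Separating Externalities from Unrestricted Heterogeneity in a Single Sparse Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which network externalities can be learned from one sparse network with unrestricted unobserved heterogeneity, and how fast. The network is the stationary outcome of a logit link-formation game. Every dyad has its own fixed effect and every node has its own nonlinear payoff from its links, subject to a moment bound. The externality is an unknown function of finite range. We show that it is identified up to own-link payoffs and terms carried by short cycles, and no further. For an interaction between two network positions at distance $\ell$, the minimax rate of estimation is exactly $(\log\log n/\log n)^{3\ell/2}$. We also show that a congestion externality of any order $o((\log n)^{-3})$ can be asymptotically indistinguishable from a correctly specified dyadic regression with i.i.d. node attributes.

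## 1 Introduction

Links between scientists and projects, or between buyers and sellers, can be dependent for two reasons. Agents differ in ways the researcher does not see, and one link may change the value of another. Candelaria and Zhang (2024) start from the sparse dyadic logit model of Graham (2024), which allows a nonparametric graphon. They treat omitted homophily and externalities as perturbations of order $n^{-1/2}$, with a bound supplied by the researcher. Their analysis raises two questions. Can the data tell an externality from the graphon at all? If so, how large must the externality be?

In this paper, we answer both questions for networks formed by logit dynamics. A negative answer to the first might be expected. Contagion and heterogeneity are confounded even in count data (Feller, 1943), and our model has more nuisance parameters than dyads. Nevertheless, the interaction between any two tree-shaped network positions can be estimated uniformly consistently (Theorem 1), and these interactions exhaust what can be learned about the externality (Theorem 2). The minimax rate at distance $\ell$ is $\rho_n^\ell$ (Theorems 1 and 3), where

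$$\rho_n=(\log\log n/\log n)^{3/2}.$$

A logarithmic barrier remains under the i.i.d. sampling of nodes used in dyadic regression (Theorem 4). Undetectable misspecification can therefore be far larger than $n^{-1/2}$.

Identification comes from components in which two given trees are joined by a path of length $k$. Heterogeneity of any form contributes to the frequency of such components a factor $f^\top Q^kg$, with $Q$ symmetric. An externality of finite range contributes a factor that is exactly geometric once $k$ is large. A symmetric matrix has no nilpotent part, so long paths determine what heterogeneity contributes to short ones. The discrepancy at short lengths is the externality.

Our paper is related to the literature on strategic network formation (Mele, 2017; de Paula, Richards-Shubik and Tamer, 2018; Sheng, 2020). The closest papers combine strategic interaction with unobserved heterogeneity. Pelican and Graham (2022) construct exact tests, and Gao, Li and Xu (2026) obtain bounds and conditions for point identification. Both leave equilibrium selection unrestricted, which we do not. Both restrict heterogeneity to additive node effects, as in Graham (2017). Mele (2022) allows latent blocks, and Dano, Graham and Sbai Sassi (2026) allow rich heterogeneity in a network observed over several periods. We know of no earlier characterization of the identified finite-range externalities, or of their minimax rates, for one network with an arbitrary effect for every dyad.

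On the technical side, recovering an edge from longer paths is an idea from graph limit theory (Lovász and Szegedy, 2009; Borgs, Chayes and Lovász, 2010). We use it to identify externalities and find its sharp quantitative form. Our variance bound is a switching argument in the spirit of Chatterjee (2007) and needs no weak dependence. The lower bounds combine the Hubbard–Stratonovich Gaussian identity with moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

Section 2 presents the model and the estimator. Section 3 treats identification and size control, Section 4 optimality, and Section 5 dyadic regression. The appendix contains all proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$ and let $\Lambda$ be the logistic CDF. A network $y$ is identified with its set of links and with its symmetric adjacency matrix. The positive constants $c,C$ may change from line to line. They depend only on the target of estimation and the constants in the assumptions.

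## 2 Model

Each node $v\in[n]$ has an observed class $x_v$ in a finite set. A symmetric relation specifies which classes can link, and every class can link to some class. Let $\mathcal D_n$ be the resulting set of dyads. The leading case is bipartite, with $N$ scientists and $M=n-N$ projects. Ordinary undirected networks are also covered.

The *portfolio* $d_v(y)$ is the vector that counts the partners of $v$ by class. Its sum $|d_v|$ is the degree of $v$. We write $\mathbf 1_x$ for the portfolio with one partner, of class $x$. The researcher observes the classes and one network $Y$ with law

$$\mathbb P(Y=y)\propto n^{-|y|}e^{V(y)},\qquad V(y)=\sum_{ij\in y}\alpha_{ij}+\sum_v b_v(d_v(y))+\mathcal E(y).\tag{2.1}$$

This is the stationary law when pairs meet at random and link if their marginal surplus plus a logistic shock exceeds $\log n$ (cf. Mele, 2017). In particular,

$$\mathbb P(Y_{ij}=1\mid Y_{-ij})=\Lambda\big(-\log n+V(Y+ij)-V(Y-ij)\big).$$

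The dyad effects $\alpha_{ij}$ are unknown constants. They absorb regressors, degree heterogeneity and latent homophily of any dimension. The own-link payoffs $b_v$ are unknown and differ across nodes. They may equal $-\infty$, which allows capacity constraints. The externality has *range* $r\ge1$:

$$\mathcal E(y)=\sum_v\phi([y,v]_r).\tag{2.2}$$

Here $[y,v]_r$ is the class-labelled subgraph induced by the nodes within distance $r$ of $v$, rooted at $v$ and taken up to isomorphism. The function $\phi$ is unknown and vanishes at an isolated root.

### 2.1 Parameter of Interest

Fix classes $x,w$ that can link, an integer $\ell\ge1$, and class-labelled rooted trees $A$ and $B$. The root of $A$ has class $x$. The root of $B$ has class $w$ if $\ell$ is odd and class $x$ if $\ell$ is even. We call these data a *target*. For $k=\ell,\ell+2,\dots$, let $T_k$ be the tree formed by joining the roots with a path of $k$ links whose classes alternate between $x$ and $w$.

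For $k\ge2r-1$, the nodes of $T_k$ fall into three groups. The nodes of $A$ and the first $r-1$ inner nodes of the path have neighborhoods that depend on neither $k$ nor $B$. The symmetric statement holds at the other end. The remaining $k-2r+1$ nodes see only an alternating path. Hence

$$\mathcal E(T_k)=\xi_A+\xi_B+\omega k\qquad(k\ge2r-1),\tag{2.3}$$

where $\xi_A$ does not depend on $B$, $\xi_B$ does not depend on $A$, and $\omega$ depends on neither. The parameter of interest is

$$\Psi=\mathcal E(T_\ell)-(\xi_A+\xi_B+\omega\ell).\tag{2.4}$$

It is the surplus that positions $A$ and $B$ create by being at distance $\ell$ rather than far apart.

A target is *reduced* if neither root has, in $T_\ell$, the class and portfolio $(x,2\cdot\mathbf 1_w)$ or $(w,2\cdot\mathbf 1_x)$ of an inner path node. Such a root can be absorbed into the path without changing $\Psi$, so every target has a reduced form. By (2.3), $\Psi=0$ unless $\ell\le2r-2$.

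**Example 1 (Divided attention and congestion).** Let $\mathcal E(y)=\gamma\sum_{ij\in y}\theta(|d_i|)\theta(|d_j|)$, which has range 2. The choice $\theta(k)=1/k$ gives the synergy term in the co-author model of Jackson and Wolinsky (1996). The choice $\theta(k)=k$ with $\gamma<0$ gives congestion. If $A$ and $B$ are single nodes and $\ell=1$, then $\Psi=\gamma(\theta(1)-\theta(2))^2$.

**Example 2 (Indirect connections).** Suppose degrees are capped and each pair of nodes at distance $m$ creates surplus $\gamma_m$, for $2\le m\le\bar m$. If $A$ and $B$ are single nodes, then $\Psi=\sum_m\gamma_m(m-\ell-1)_+$. The targets $\ell=1,\dots,\bar m-2$ determine $\gamma_3,\dots,\gamma_{\bar m}$. On a forest the $\gamma_2$ term equals $\gamma_2\sum_v\binom{|d_v|}{2}$, which is an own-link payoff.

### 2.2 Path-Extrapolation Estimator

Let $\mathcal C(T)$ be the number of class-preserving isomorphisms from $T$ onto connected components of $Y$. Put

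$$\hat\mu_k=\mathcal C(T_k)/n,\qquad J=\lceil\log n/\log\log n\rceil,\qquad\mathcal K_n=\{\ell+2j:r\le j\le J\}.$$

The *cost* of a finite list of real pairs $(\lambda_l,s_l)$ is $\sum_l(|\lambda_l|+s_l^2)$. Consider the lists that fit the long paths:

$$\Big|\sum_l\lambda_ls_l^k-\hat\mu_k\Big|\le n^{-1/4}\quad\text{for all }k\in\mathcal K_n.\tag{2.5}$$

Such lists exist because Vandermonde matrices are invertible. Choose one, $(\hat\lambda_l,\hat s_l)$, whose cost is within 1 of the infimum, and define

$$\hat\Psi=\log\hat\mu_\ell-\log\sum_l\hat\lambda_l\hat s_l^{\,\ell}.$$

Set $\hat\Psi=0$ if either argument is not positive. The estimator uses no knowledge of the model beyond a bound on its range.

## 3 Identification and Asymptotic Size Control

Fix an integer $\Delta\ge2$ that bounds the degrees of $T_\ell$, and constants $p\ge2\Delta+2$, $L>1$ and $c_0>0$.

**Assumption 1.** Each class contains at least $c_0n$ nodes.

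**Assumption 2.** There are numbers $h_v\ge0$ such that:

1. $b_v(0)=0$, $b_v(d+\mathbf 1_x)\le b_v(d)+h_v$ for all $d$ and $x$, and $b_v(d)\ge-h_v|d|$ for $|d|\le\Delta$.
2. $|\mathcal D_n|^{-1}\sum_{ij\in\mathcal D_n}\exp\{p(|\alpha_{ij}|+h_i+h_j)\}\le L$.

Assumption 2 restricts only the magnitude of heterogeneity. It requires no independence, exchangeability, low rank or smoothness. Some restriction is necessary, since unbounded dyad effects can make any given network almost certain.

**Assumption 3.** The externality has range $r$, and $|\phi|\le L$ on trees with degrees at most $\Delta$. Moreover, $\mathcal E(y+ij)-\mathcal E(y)\le L$ whenever $y+ij$ has positive probability.

The constant $L$ need not be small, so strong interactions are allowed. The last condition serves in Theorem 1 only to ensure that a positive fraction of each class is isolated. Let $\mathcal M_n$ be the set of all $(\alpha,b,\mathcal E)$ that satisfy Assumptions 2 and 3.

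**Theorem 1.** *Suppose Assumption 1 holds. For every target there is a constant $\bar C$ such that*

$$\sup_{\mathcal M_n}\mathbb P\big(|\hat\Psi-\Psi|>\bar C\rho_n^\ell\big)=O(n^{-1/3}).$$

Thus $\hat\Psi\pm\bar C\rho_n^\ell$ is a uniformly valid confidence interval. It gives a test of no externalities whose size tends to zero over the whole class. The next theorem shows that nothing else about the externality is identified.

**Theorem 2.** *Let $\mathcal E$ and $\mathcal E'$ be fixed externalities of range $r$, each of which changes by a bounded amount when a link is added. Suppose they give the same $\Psi$ for every target with $\ell=1$. Then there is a function $\bar b$ with bounded increments such that*

$$\mathcal E(y)-\mathcal E'(y)=\sum_v\bar b(x_v,d_v(y))\quad\text{for every forest }y.$$

*For any sequence $(\alpha,b)$ satisfying Assumptions 1 and 2, the laws of $Y$ under $(\alpha,b,\mathcal E)$ and $(\alpha,b+\bar b,\mathcal E')$ are mutually contiguous. In particular, no test separates them consistently.*

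Consider a parametric externality $\sum_j\gamma_j\mathcal E_j$ built from such terms. If the $\mathcal E_j$ are linearly independent on trees modulo own-link payoffs, then $\gamma$ is a linear function of finitely many parameters $\Psi$. Theorem 1, with $\Delta$ large enough, then estimates it at rate $\rho_n$. Otherwise $\gamma$ cannot be estimated consistently.

## 4 Asymptotic Optimality

No estimator improves on the rate in Theorem 1, including its $\log\log n$ factor.

**Theorem 3.** *Suppose Assumption 1 holds and the target is reduced, with $\ell\le2r-2$. Let $0<\gamma_n=o(\rho_n^\ell)$. There are two priors on $\mathcal M_n$, supported on $\{\mathcal E=0\}$ and on $\{\Psi=\gamma_n\}$ respectively, under which the laws of $Y$ are at total variation distance $o(1)$. Consequently,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\Psi}\ \sup_{\mathcal M_n}\mathbb P\big(|\tilde\Psi-\Psi|\ge\gamma_n/2\big)\ge\tfrac12,$$

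*where the infimum is over all estimators.*

It follows that $\rho_n^\ell$ is also the optimal separation rate for testing and the optimal order of length for an honest confidence interval. Interactions at greater distances are estimated faster. The externality in the proof is known up to one coefficient, so the slow rate is due to heterogeneity alone. The priors can be centered at any bounded array of dyad effects if $L$ is large enough.

**Remark 1 (Finite range).** The range restriction cannot be replaced by geometric decay. On networks with degrees at most $D$, consider the Katz–Bonacich externality $\frac{\tau^2}{2}\mathbf 1^\top(I_n-sy)^{-1}\mathbf 1$, where $\mathbf 1$ is the vector of ones and $s>0$ is small. Formula (E.4), with one factor and $\theta\equiv1$, shows that a change in the distribution of the dyad effects reproduces it exactly, for every $n$ and every fixed $\tau$.

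## 5 Implications for Dyadic Regression

The priors in Theorem 3 use own-link payoffs, capacity constraints and dependent node attributes. We now remove all three. Consider the bipartite model with one class on each side, $b_v\equiv0$, and

$$\alpha_{ij}=\log\alpha_0+\psi(a_i,a_j),\qquad\mathcal E(y)=-\gamma\sum_{ij\in y}|d_i||d_j|.\tag{5.1}$$

The unobserved attributes $a_v$ are independent, and identically distributed on each side. When $\gamma=0$, this is a sparse graphon model for which the intercept-only dyadic regression is correctly specified. The structural intercept is $\log\mathbb E e^{\alpha_{ij}}$.

**Theorem 4.** *Suppose Assumption 1 holds. Let $\alpha_0>0$ and $0<\gamma_n=o((\log n)^{-3})$. There are two sequences of models (5.1), both with $\sup|\psi|\to0$, one with $\gamma=0$ and one with $\gamma=\gamma_n$, under which the laws of $Y$ are at total variation distance $o(1)$. The structural intercept of the second exceeds that of the first by at least $\gamma_n-O(n^{-1/2})$.*

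One unknown congestion coefficient therefore rules out every uniform polynomial rate for the structural intercept. An interval of length $O(n^{-1/2})$ cannot be valid under both sequences when, say, $\gamma_n=(\log n)^{-4}$, and no specification test has asymptotic power beyond its size. This does not contradict the results of Candelaria and Zhang (2024). It shows that the order $n^{-1/2}$ of their neighborhood, and not only its radius, is a restriction the data cannot confirm.

## 6 Conclusion

One sparse network separates finite-range externalities from arbitrary dyad effects, up to own-link payoffs and short cycles. The exact rate is logarithmic, so precise estimates require restrictions on heterogeneity or additional data. Two questions remain open. In the smaller model (5.1), our results place the optimal rate for $\gamma$ between $(\log n)^{-3}$ and $\rho_n$ without determining it. Our arguments also rely on the stationary law (2.1) and do not cover pairwise stability with arbitrary equilibrium selection.

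# Mathematical Appendix

We use two facts repeatedly. The first is *domination*. If the conditional odds of each link $ij$ never exceed $\kappa_{ij}/n$, then revealing dyads one at a time couples $Y$ inside a network with independent links of those odds. In $\mathcal M_n$ this holds with

$$\kappa_{ij}=\exp(2L+|\alpha_{ij}|+h_i+h_j)\,1\{ij\in\mathcal D_n\}.$$

The second is the generalized Hölder inequality of Finner (1992). For a loopless multigraph $H$ with $k$ nodes, $m$ links and degrees at most $p$, it gives

$$\sum_{\sigma}\prod_{uu'\in H}\kappa_{\sigma(u)\sigma(u')}\le n^k\Big(n^{-2}\sum_{i,j}\kappa_{ij}^p\Big)^{m/p}\le n^kC^m,\tag{F}$$

where $\sigma$ runs over all maps from the nodes of $H$ to $[n]$. If $H$ has a loop, the sum is zero.

## A Proof of Theorem 1

The proof rests on two lemmas, which are established in Appendix E.

**Lemma A.1.** *With probability $1-O(n^{-1/3})$, uniformly over $\mathcal M_n$, there is a list $(\lambda_l,s_l)$ of cost at most $C$ whose moments $\mu_k=\sum_l\lambda_ls_l^k$ satisfy*

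$$\mu_\ell\ge c,\qquad|\hat\mu_\ell-e^\Psi\mu_\ell|\le n^{-1/4},\qquad\max_{k\in\mathcal K_n}|\hat\mu_k-\mu_k|\le n^{-1/4}.$$

**Lemma A.2.** *Suppose a list has cost at most $C_0$ and $|\sum_l\lambda_ls_l^k|\le2n^{-1/4}$ for all $k\in\mathcal K_n$. Then $|\sum_l\lambda_ls_l^\ell|\le C\rho_n^\ell$ for large $n$, where $C$ depends only on $(C_0,r,\ell)$.*

Work on the event of Lemma A.1. Its list satisfies (2.5), so the fitted list has cost at most $C+1$. Concatenate $(\hat\lambda_l,\hat s_l)$ with $(-\lambda_l,s_l)$. Lemma A.2 then gives

$$\Big|\sum_l\hat\lambda_l\hat s_l^{\,\ell}-\mu_\ell\Big|\le C\rho_n^\ell.$$

We have $\mu_\ell\ge c$, and $|\Psi|\le C$ by Assumption 3. Taking logarithms yields $|\hat\Psi-\Psi|\le\bar C\rho_n^\ell$. ∎

## B Proof of Theorem 2

**Step 1: Forests.** Let $\mathcal F=\mathcal E-\mathcal E'$. Write $A\!-\!B$ for two rooted trees joined by a link, and $\bullet$ for a single node of the appropriate root class. By hypothesis and (2.4), $\mathcal F(A\!-\!B)$ is additively separable in $A$ and $B$ once the root classes are fixed. Hence

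$$\mathcal F(A\!-\!B)=\mathcal F(A\!-\!\bullet)+\mathcal F(\bullet\!-\!B)-\mathcal F(\bullet\!-\!\bullet).\tag{B.1}$$

Let $\mathrm{St}(x,d)$ be the star whose center has class $x$ and portfolio $d$. Define

$$\bar b(x,d)=\mathcal F(\mathrm{St}(x,d))-\tfrac12\sum_wd(w)\,\mathcal F(\mathrm{St}(x,\mathbf 1_w)).$$

This function has bounded increments and vanishes at $d=0$. The sum $\sum_v\bar b(x_v,d_v)$ equals $\mathcal F$ on stars and also satisfies (B.1). Any other tree has a link whose endpoints both have degree at least 2. At that link, (B.1) involves only smaller trees on its right side. Induction proves the identity on trees, and additivity over components extends it to forests.

**Step 2: Contiguity.** The function $R(y)=\mathcal F(y)-\sum_v\bar b(x_v,d_v(y))$ has range $r$ and vanishes on forests. By Möbius inversion,

$$R(y)=\sum_{S\subseteq y}\hat R(S),\qquad\hat R(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}R(S').$$

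We have $\hat R(S)=0$ if $S$ is a forest. If some link of $S$ lies outside $[S,v]_r$, that link affects no $[S',v]_r$ with $S'\subseteq S$, so the term of node $v$ cancels in $\hat R(S)$. Thus $\hat R(S)\ne0$ requires a ball $[S,v]_r$ that contains a cycle. Such a ball contains a cycle of length at most $2r+1$, which we call short.

It follows that $R$ vanishes on networks without short cycles. Deleting one link from each short cycle shows that $|R(y)|$ is at most a constant times their number. Both models satisfy Assumptions 2 and 3 for some $L$. By domination and (F), the expected number of short cycles is bounded under both, so $R(Y)$ is tight under both.

Call the two laws $\mathbb P$ and $\mathbb P'$. Then $d\mathbb P/d\mathbb P'=e^R/z$, where $z=\mathbb E'e^R=1/\mathbb Ee^{-R}$. Tightness bounds both $z$ and $1/z$ away from zero. The log-likelihood ratio is therefore tight under both laws, which gives mutual contiguity. ∎

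## C Proof of Theorem 3

The following construction serves for both lower bounds. Fix integers $K\ge\ell$ and $D$, numbers $\tau>0$ and $0<\delta\le1/(2D)$, and baseline effects $\alpha^0_{ij}$. Fix also a function $\theta(x,d)$ with $|\theta|\le\bar\theta$ for $|d|\le D$. Write $\theta$ for the vector with entries $\theta_v=\theta(x_v,d_v(y))$, and let

$$\gamma=\pm\tau^2\big(\delta/(3K)\big)^\ell,$$

with either sign. Given $s,u^0,u^1\in\mathbb R^{K+2}$ and $t\in\{0,1\}$, let $\Pi_t$ be the joint law of a network with degrees at most $D$ and attributes $a_v\in\mathbb R^{K+2}$, with density proportional to

$$n^{-|y|}\exp\Big\{\sum_{ij\in y}\Big(\alpha_{ij}^0+\sum_ls_la_{il}a_{jl}\Big)+\sum_v\theta_v\langle u^t,a_v\rangle+\frac{t\gamma}2\theta^\top y^\ell\theta-\frac12\sum_v\|a_v\|^2\Big\}.\tag{C.1}$$

**Lemma C.1.** *There are $s,u^0,u^1$ with $|s_l|\le\delta$ and $\|u^t\|\le\tau$ such that the following hold.*

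1. *Under $\Pi_t$ and given $Y$, the vectors $(a_{vl})_{v\in[n]}$ are Gaussian and independent across $l$. Each $a_{vl}$ has variance at most 2 and mean at most $2\bar\theta|u_l^t|$ in absolute value. For $i\ne j$, $|\mathrm{Cov}(a_{il},a_{jl}\mid Y)|\le2\delta D$.*
2. *For every $y$ with degrees at most $D$,*
$$\big|\log\Pi_0(Y=y)-\log\Pi_1(Y=y)\big|\le2n\tau^2\bar\theta^2(\delta D)^{K+1}.$$

Take $D=\Delta$, $K=3J$, $\tau=\epsilon$, $\delta=\epsilon K^{-1/2}$ and the positive sign. Choose $\epsilon=\epsilon_n$ so that

$$\gamma=\epsilon^{\ell+2}(3K^{3/2})^{-\ell}=\gamma_n.$$

Then $\epsilon\to0$. Let $\theta(x,d)=1$ if $(x,d)$ is the class and portfolio of one of the two roots in $T_\ell$, and $\theta(x,d)=0$ otherwise. Take any baseline with $|\alpha_{ij}^0|\le\bar\alpha$, where $e^{p\bar\alpha}<L$.

Given $a$, the law of $Y$ under $\Pi_t$ is (2.1) with

$$\alpha_{ij}=\alpha_{ij}^0+\sum_ls_la_{il}a_{jl},\qquad b_v(d)=\theta(x_v,d)\langle u^t,a_v\rangle,\qquad\mathcal E(y)=\frac{t\gamma_n}2\theta^\top y^\ell\theta,$$

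except that $b_v(d)=-\infty$ for $|d|>D$. The marginal law of $a$ under $\Pi_t$ is thus a prior on models. We make three claims.

**Claim (1): the two laws of $Y$ merge.** Since $K\log K\sim3\log n$, the bound in Lemma C.1(2) is at most $2n(D/\sqrt K)^K=n^{-1/2+o(1)}$.

**Claim (2): Assumption 3 holds for large $n$, and $\Psi=t\gamma_n$.** We have

$$\theta^\top y^\ell\theta=\sum_v(y^{\lfloor\ell/2\rfloor}\theta)_v\,(y^{\lceil\ell/2\rceil}\theta)_v,$$

which has range $\lceil\ell/2\rceil+1\le r$. The bounds in Assumption 3 follow because degrees are capped and $\gamma_n\to0$.

Since the target is reduced, $\theta$ vanishes on the inner path nodes of $T_k$. A walk of length $\ell$ from $A$ to $A$ travels at most $\ell/2$ steps along the path, so the total weight of such walks does not depend on $k\ge\ell$. The same holds for $B$. Walks between $A$ and $B$ have total weight 2 if $k=\ell$ and 0 otherwise. Hence $\mathcal E(T_k)$ is a constant plus $t\gamma_n1\{k=\ell\}$.

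**Claim (3): Assumption 2 holds with prior probability tending to one.** Its first condition holds with $h_v=|\langle u^t,a_v\rangle|$. Condition on $Y$ and use Lemma C.1(1). The variable $\langle u^t,a_v\rangle$ is Gaussian with mean and variance $O(\epsilon^2)$. The variable $\zeta_{ij}=\alpha_{ij}-\alpha_{ij}^0$ has mean at most

$$2D\delta^2(K+2)+4\delta\tau^2=O(\epsilon^2)$$

in absolute value. It is a sum of $K+2$ independent terms, each with sub-exponential norm $O(\delta)$. For each fixed real $q$ and large $n$, it follows that $\log\mathbb E[e^{q\zeta_{ij}}\mid Y]=O(\epsilon^2)$, uniformly in $Y$, $i$ and $j$.

Thus $\zeta_{ij}$ and $h_v$ tend to zero in probability and have asymptotically bounded exponential moments of every order. By Hölder's inequality and uniform integrability,

$$\max_{ij\in\mathcal D_n}\mathbb E\exp\{p(|\zeta_{ij}|+h_i+h_j)\}\to1.$$

These variables are at least 1, so their average over dyads tends to 1 in probability. Since $e^{p\bar\alpha}<L$, the claim follows.

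Conditioning each prior on $\mathcal M_n$ changes it by $o(1)$ in total variation, which proves the first assertion. For any estimator, the test $1\{\tilde\Psi\ge\gamma_n/2\}$ then has error probabilities that sum to $1-o(1)$ under the two priors. This proves the second. ∎

## D Proof of Theorem 4

A *mixed difference* of $F(a_1,\dots,a_n)$ is the second difference obtained by replacing two distinct coordinates with other values.

**Lemma D.1.** *Let $\varphi$ be a probability measure, and let $F$ be bounded with all mixed differences at most $\eta/n$ in absolute value. If $\eta$ is below a universal constant, then $\pi\propto e^F\varphi^{\otimes n}$ is within $C\eta$ in total variation of a product measure $\bigotimes_v\nu_v$ with $\nu_v\ll\varphi$. Moreover, $\nu_v=\nu_{v'}$ whenever $F$ is symmetric in coordinates $v$ and $v'$.*

### D.1 Step 1: Removing Own-Link Payoffs and the Degree Cap

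Apply Lemma C.1 with $\ell=1$, $\alpha_{ij}^0=\log\alpha_0$, $\theta(x,d)=|d|$, the negative sign, and

$$K=D=\bar\theta=\lceil\log n\rceil,\qquad\delta=\epsilon/D,\qquad\tau=\epsilon/\sqrt D,\qquad\epsilon^3=3D^3\gamma_n\to0.$$

The bound in part 2 is $2nD\epsilon^{D+3}\to0$. The term $\sum_v|d_v|\langle u^t,a_v\rangle$ is a sum over links. So, given $a$, we obtain model (5.1) with a degree cap, with congestion coefficient $t\gamma_n$, and with

$$\psi_t(a,a')=\sum_ls_la_la_l'+\langle u^t,a+a'\rangle.$$

Given $Y$, the mean of $a_v$ has norm at most $2\epsilon\sqrt D$. The variable $\langle u^t,a_v\rangle$ has absolute mean at most $2\epsilon^2$ and variance at most $2\epsilon^2/D$. By Gaussian tail bounds, with probability $1-o(1)$ every $a_v$ lies in

$$\mathcal A_t=\{a:\|a\|^2\le CD,\ |\langle u^t,a\rangle|\le C\epsilon\}.$$

On $\mathcal A_t\times\mathcal A_t$ we have $|\psi_t|\le C\epsilon$.

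Define

$$U(y)=\sum_{ij\in y}\min(|d_i|,D)\min(|d_j|,D).$$

Let $Z_t(a)$ be the normalizing constant of the uncapped model with externality $-t\gamma_nU$. This model, the capped model and (5.1) give the same weights to networks with degrees at most $D$. By domination, the two uncapped models give probability at most $nC^D/D!\to0$ to all other networks, uniformly on $\mathcal A_t^n$.

Let $\varphi_t$ be the standard normal law conditioned on $\mathcal A_t$. It follows that, up to $o(1)$ in total variation, $\Pi_t$ is obtained by drawing $a$ from $\pi_t\propto Z_t\,\varphi_t^{\otimes n}$ and then drawing $Y$ from (5.1) given $a$.

### D.2 Step 2: Making the Attributes Independent

By Lemma D.1, it suffices to show that the mixed differences of $\log Z_t$ on $\mathcal A_t^n$ are $O(\epsilon/n)$. In this step, write $\gamma=t\gamma_n$ and $\kappa_{ij}=e^{\alpha_{ij}}\le C$.

Let $\mathcal N_y(i)$ consist of $i$ and, if $|d_i(y)|<D$, its neighbors. It has at most $D$ elements. The function $U$ has two properties.

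(a) Adding a link raises $U$ by an amount in $[0,3D^2]$.

(b) Let $S,S'$ be sets of links not in $y$. Suppose no endpoint of $S'$ lies in $\mathcal N_y(i)$ for any endpoint $i$ of $S$. Then $U(y+S+S')-U(y+S')=U(y+S)-U(y)$.

For (a), the new link contributes at most $D^2$, and so does the change at each endpoint. For (b), no summand of $U$ is affected by both $S$ and $S'$.

Fix $v\ne v'$. Let $Y^\circ$ follow the model with these two nodes deleted, and let $Z^\circ$ be its normalizing constant. By (a) and (b), switching one dyad changes the conditional link probabilities of at most $2Dn$ others, each by at most $C\gamma D^2/n$. These changes sum to at most $C\gamma D^3\le1/2$ for large $n$.

By path coupling, the random-scan Gibbs sampler on the $m$ dyads of $Y^\circ$ contracts the Hamming transport distance by the factor $1-1/(2m)$. A reversible chain with this contraction has spectral gap at least $1/(2m)$ (Levin and Peres, 2017, Theorems 14.6 and 13.1). Therefore, for every function $H$,

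$$\mathrm{Var}\,H(Y^\circ)\le2\sum_{ij}\mathbb E\,\mathrm{Var}(H\mid Y_{-ij}^\circ)\le Cn\max_{y,ij}|H(y+ij)-H(y)|^2.\tag{D.1}$$

Independently of $Y^\circ$, let $S$ contain each dyad meeting $\{v,v'\}$ independently with odds $\kappa_{ij}/n$. Then

$$Z_t=Z^\circ\prod_{ij\text{ meeting }\{v,v'\}}(1+\kappa_{ij}/n)\cdot\mathbb E\,e^{-\gamma[U(Y^\circ+S)-U(Y^\circ)]}.\tag{D.2}$$

Let $S_v$ and $S_{v'}$ be the links of $S$ at $v$ and at $v'$, excluding $vv'$. Put

$$\Phi_v(y)=\mathbb E\,e^{-\gamma[U(y+S_v)-U(y)]}\in[1-C\gamma D^2,1],$$

and define $\Phi_{v'}$ likewise.

By (b), the increments from $S_v$ and $S_{v'}$ add up to that from $S$, unless $vv'\in S$ or a partner of $v'$ lies in $\mathcal N_y(j)$ for a partner $j$ of $v$. The first event has probability $O(1/n)$. The second is a union of at most $nD$ events of probability $O(n^{-2})$. Given any one of these events, $|S|$ has bounded mean. By (a), the expectation in (D.2) is therefore

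$$\mathbb E[\Phi_v(Y^\circ)\Phi_{v'}(Y^\circ)]+O(\gamma D^3/n).$$

Similarly, adding $ij$ to $y$ changes the increment from $S_v$ only if $v$ has a partner in $\mathcal N_y(i)\cup\mathcal N_y(j)$. Hence $|\Phi_v(y+ij)-\Phi_v(y)|\le C\gamma D^3/n$. By (D.1) and Cauchy–Schwarz, $\mathrm{Cov}(\Phi_v,\Phi_{v'})=O((\gamma D^3)^2/n)$. The logarithm of the expectation in (D.2) is thus

$$\log\mathbb E\Phi_v(Y^\circ)+\log\mathbb E\Phi_{v'}(Y^\circ)+O(\epsilon^3/n).$$

Apart from this error, the only term of $\log Z_t$ that can depend on both $a_v$ and $a_{v'}$ is $\log(1+\kappa_{vv'}/n)$. It equals a constant plus $O(\epsilon/n)$. This proves the bound on mixed differences.

Since $Z_t$ is symmetric within each side, Lemma D.1 replaces $\pi_t$ by a law that is i.i.d. on each side, at a cost of $o(1)$ in total variation.

### D.3 Step 3: The Intercepts

Let $\alpha^{(t)}=\mathbb Ee^{\alpha_{ij}}$ in model $t$, and let $G=n|Y|/(NM)$. In model 0, $G$ has mean $\alpha^{(0)}+O(1/n)$ and variance $O(1/n)$, because disjoint dyads are independent.

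Adding a link raises $\sum_{ij\in y}|d_i||d_j|$ by at least 1. Model 1 is therefore dominated by the graphon model with odds $e^{\alpha_{ij}-\gamma_n}/n$. For large $C$, the events

$$\{G\ge\alpha^{(0)}-Cn^{-1/2}\}\quad\text{and}\quad\{G\le e^{-\gamma_n}\alpha^{(1)}+Cn^{-1/2}\}$$

have probability at least $3/4$ under models 0 and 1 respectively. The two laws merge, so the events intersect for large $n$. Since $\alpha^{(t)}\to\alpha_0>0$, we obtain $\log(\alpha^{(1)}/\alpha^{(0)})\ge\gamma_n-O(n^{-1/2})$. ∎

## E Proofs of the Lemmas

### E.1 Proof of Lemma A.1

**Component counts.** Let $T$ be a tree with $m\ge1$ links and degrees at most $\Delta$. For a class-preserving map $\sigma$ from its nodes to $[n]$, define

$$W(\sigma)=e^{\mathcal E(T)}\prod_{uu'\in T}\frac{\exp(\alpha_{\sigma(u)\sigma(u')})}{n}\prod_u\exp\{b_{\sigma(u)}(d_u(T))\},$$

with the convention $\exp(\alpha_{vv})=0$. We have $|\mathcal E(T)|\le2Lm$, and $|b_v(d)|\le h_v|d|$ for $|d|\le\Delta$. Hence

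$$n^{-m}\prod_{uu'\in T}\kappa_{\sigma(u)\sigma(u')}^{-1}\le W(\sigma)\le n^{-m}\prod_{uu'\in T}\kappa_{\sigma(u)\sigma(u')},\tag{E.1}$$

where the lower bound is for injective $\sigma$.

Let $\mathcal I$ be the set of isolated nodes of $Y$. Let $\tilde{\mathcal C}(T)$ be the sum of $W(\sigma)$ over injective maps into $\mathcal I$, and put $H=\mathcal C(T)-\tilde{\mathcal C}(T)$.

For injective $\sigma$, adding $\sigma(T)$ is a bijection from the networks in which its nodes are isolated to the networks in which it is a component. This bijection multiplies probability by $W(\sigma)$. Consequently,

$$\mathbb EH^2=\sum_{\sigma\text{ injective}}W(\sigma)\,\mathbb E\Big[1\{\sigma\text{ maps into }\mathcal I\}\big(H(Y+\sigma(T))-H(Y)\big)\Big].$$

The addition raises $\mathcal C(T)$ by the number of automorphisms of $T$, which is at most $(m+1)\Delta^m$. It lowers $\tilde{\mathcal C}(T)$ by at most the sum of $W(\sigma')$ over maps $\sigma'$ whose image meets that of $\sigma$. Two copies of $T$ can be glued at a node in $(m+1)^2$ ways. Each gluing has $2m+1$ nodes, $2m$ links and degrees at most $2\Delta$. By (E.1) and (F), $\mathbb EH^2\le nC^m$.

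Identifying two nodes of $T$ gives a multigraph with $m$ nodes, $m$ links and degrees at most $2\Delta$. By (F), the non-injective maps have total weight at most $C^m$. Let $\Gamma_k$ be $n^{-1}$ times the sum of $W(\sigma)$ over all class-preserving maps of $T_k$ into $\mathcal I$. We have shown that $\mathbb E(\hat\mu_k-\Gamma_k)^2\le C^k/n$. Since $C^J=n^{o(1)}$, Chebyshev's inequality gives

$$\mathbb P\Big(\max_{k\in\mathcal K_n\cup\{\ell\}}|\hat\mu_k-\Gamma_k|>n^{-1/4}\Big)=O(n^{-1/3}).\tag{E.2}$$

**Spectral form.** Put $\beta_v=b_v(2\cdot\mathbf 1_w)$ for $v$ of class $x$, and $\beta_v=b_v(2\cdot\mathbf 1_x)$ for $v$ of class $w$. Define a symmetric matrix by

$$Q_{ij}=n^{-1}\exp\{\alpha_{ij}+\omega+(\beta_i+\beta_j)/2\}$$

for distinct $i,j\in\mathcal I$ with $\{x_i,x_j\}=\{x,w\}$, and $Q_{ij}=0$ otherwise. For $v\in\mathcal I$ of class $x$, let

$$f_v=n^{-1/2}e^{-\beta_v/2}\sum_\sigma\prod_{uu'\in A}\frac{\exp(\alpha_{\sigma(u)\sigma(u')})}n\prod_{u\text{ in }A}\exp\{b_{\sigma(u)}(d_u(T_\ell))\}.$$

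The sum is over class-preserving maps of $A$ into $\mathcal I$ that send the root to $v$. Set $f_v=0$ for other $v$, and define $g$ from $B$ in the same way. The nodes of $A$ and $B$ have the same portfolios in every $T_k$. Summing along the path therefore gives

$$\Gamma_k=e^{\mathcal E(T_k)-\xi_A-\xi_B-\omega k}\,\mu_k,\qquad\mu_k=e^{\xi_A+\xi_B}f^\top Q^kg.\tag{E.3}$$

Thus $\Gamma_k=\mu_k$ for $k\in\mathcal K_n$, and $\Gamma_\ell=e^\Psi\mu_\ell$.

By the spectral theorem, $\mu_k=\sum_l\lambda_ls_l^k$, where the $s_l$ are the eigenvalues of $Q$ and $\sum_l|\lambda_l|\le e^{\xi_A+\xi_B}\|f\|\|g\|$. Assumption 3 bounds $|\omega|$ and $|\xi_A+\xi_B|$. Since $|\beta_v|\le2h_v$,

$$\sum_ls_l^2=\sum_{i,j}Q_{ij}^2\le Cn^{-2}\sum_{i,j}\kappa_{ij}^2\le C.$$

Next, $f_v\le n^{-1/2}e^{2h_v}\sum_\sigma\prod_{uu'\in A}(\kappa_{\sigma(u)\sigma(u')}/n)$. Assumption 1 gives $e^{h_v}\le Cn^{-1}\sum_j\kappa_{vj}$. So $\|f\|^2$ is controlled by (F), applied to two copies of $A$ glued at the root with four further leaves attached there. This tree has degrees at most $2\Delta+2\le p$. Hence $\|f\|\le C$, and likewise $\|g\|\le C$. The list therefore has bounded cost.

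**Lower bound on $\mu_\ell$.** In the dominating independent network, node $v$ is isolated with probability at least $\exp(-\sum_j\kappa_{vj}/n)$. By Jensen's inequality, each class has at least $2cn$ isolated nodes in expectation. By the Efron–Stein inequality, the variance of that number is at most $C\sum_{i,j}\kappa_{ij}/n\le Cn$. With probability $1-O(1/n)$, the set $\mathcal I$ thus contains at least $cn$ nodes of each class.

On this event there are at least $(cn/2)^{m+1}$ injective class-preserving maps of $T_\ell$ into $\mathcal I$, where $m$ is the number of links of $T_\ell$. For each link $uu'$, the average of $\log\kappa_{\sigma(u)\sigma(u')}$ over these maps is at most $Cn^{-2}\sum_{i,j}\kappa_{ij}\le C$. Jensen's inequality and (E.1) give $\Gamma_\ell\ge c$, and so $\mu_\ell\ge c$. Together with (E.2) and (E.3), this proves the lemma. ∎

### E.2 Proof of Lemma A.2

Let $K$ be the largest odd integer not exceeding $\varepsilon J$, for a small constant $\varepsilon$ chosen below. The Chebyshev identity

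$$\chi(z^2)=\frac{\sin(K\arcsin z)}{Kz}$$

defines a polynomial $\chi$ of degree $(K-1)/2$. It satisfies $\chi(0)=1$ and $|\chi(z^2)|\le\min\{1,(K|z|)^{-1}\}$ for $|z|\le1$. The absolute values of its coefficients sum to at most $3^K$. Define

$$P(t)=\chi(Kt)^\ell\prod_{l:\,s_l^2>1/K}\Big(1-\frac t{s_l^2}\Big),\qquad q(t)=1-(1-P(t))^r.$$

The product has at most $C_0K$ factors. Since $P(0)=1$, we can write $q(t)=1+\sum_{j\ge r}q_jt^j$. The degree of $q$ is at most $r(\ell+C_0)K$. The sum of absolute coefficients is submultiplicative, so $\sum_j|q_j|\le K^{CK}$. Because $J\log J\le2\log n$ for large $n$, we can fix $\varepsilon$ so that $\deg q\le J$ and $\sum_j|q_j|\le n^{1/8}$.

If $s_l^2>1/K$, then $q(s_l^2)=0$. Otherwise every factor of the product lies in $[0,1]$ at $t=s_l^2$, and so

$$|P(s_l^2)|\le\min\{1,(K^{3/2}|s_l|)^{-\ell}\}.$$

We have $|q|\le2^r|P|$ wherever $|P|\le1$. In both cases, therefore, $|s_l^\ell q(s_l^2)|\le2^rK^{-3\ell/2}$. Finally,

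$$\Big|\sum_l\lambda_ls_l^\ell\Big|\le\Big|\sum_l\lambda_ls_l^\ell q(s_l^2)\Big|+\sum_{j=r}^J|q_j|\Big|\sum_l\lambda_ls_l^{\ell+2j}\Big|\le2^rC_0K^{-3\ell/2}+2n^{-1/8}\le C\rho_n^\ell.\qquad∎$$

### E.3 Proof of Lemma C.1

Bernstein's inequality states that a polynomial $P$ of degree at most $K$ satisfies $|P'(z)|\le K(a^2-z^2)^{-1/2}\max_{[-a,a]}|P|$ for $|z|<a$. Applying it successively with $a=1,1-1/\ell,\dots,1/\ell$ gives

$$|P^{(\ell)}(0)|\le(\ell K)^\ell\max_{[-1,1]}|P|.$$

The coefficient of $z^\ell$ is thus at most $(3K)^\ell\max_{[-1,1]}|P|$ in absolute value.

By the separating hyperplane theorem, the vector $\big((3K)^{-\ell}1\{k=\ell\}\big)_{k=0}^K$ lies in the convex hull of $\{\pm(1,z,\dots,z^K):|z|\le1\}$. By Carathéodory's theorem there are $K+2$ points $z_l\in[-1,1]$ and weights with $\sum_l|\lambda_l|\le1$ such that

$$\sum_l\lambda_lz_l^k=\pm(3K)^{-\ell}1\{k=\ell\},\qquad0\le k\le K,$$

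where the sign is that of $\gamma$. Set

$$s_l=\delta z_l,\qquad u_l^0=\tau\sqrt{(\lambda_l)_+},\qquad u_l^1=\tau\sqrt{(-\lambda_l)_+}.$$

The operator norm and the row sums of $y$ are at most $D$. So $\Sigma_l=(I_n-s_ly)^{-1}=\sum_{k\ge0}s_l^ky^k$ is positive definite. Its absolute row sums are at most 2, and its off-diagonal entries are at most $2\delta D$ in absolute value. Completing the square in (C.1) shows that, given $Y=y$, the vectors $(a_{vl})_v$ are independent with laws $\mathcal N(u_l^t\Sigma_l\theta,\Sigma_l)$. This proves part 1.

Integrating out $a$ gives

$$\Pi_t(Y=y)\propto n^{-|y|}\exp\Big\{\sum_{ij\in y}\alpha_{ij}^0+\frac{t\gamma}2\theta^\top y^\ell\theta+\frac12\sum_l(u_l^t)^2\theta^\top\Sigma_l\theta\Big\}\prod_l(\det\Sigma_l)^{1/2}.\tag{E.4}$$

The determinants do not depend on $t$. The logarithm of the ratio of the right sides for $t=0$ and $t=1$ is

$$\frac{\tau^2}2\sum_{k\ge0}\delta^k\Big(\sum_l\lambda_lz_l^k\Big)\theta^\top y^k\theta-\frac\gamma2\theta^\top y^\ell\theta.$$

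The terms with $k\le K$ cancel against the last term. What remains is at most $n\tau^2\bar\theta^2(\delta D)^{K+1}$ in absolute value. Normalizing the two measures at most doubles this bound. ∎

### E.4 Proof of Lemma D.1

For a product measure $\nu$, let $F_v^\nu(a_v)$ be the integral of $F$ over the other coordinates. Map $\nu$ to the product measure with marginals proportional to $\exp(F_v^\nu)\varphi$. Changing one other marginal by $d$ in total variation changes $F_v^\nu$ by a function of oscillation at most $d\eta/n$. The map is therefore a contraction with constant $\eta$ for the largest total variation distance between marginals. Its unique fixed point $\nu$ inherits the symmetries of $F$.

Taking expectations under $\nu$, we have $d\pi/d\nu\propto e^R$, where

$$R=F-\mathbb EF-\sum_v\big(\mathbb E[F\mid a_v]-\mathbb EF\big).$$

This is the sum of the martingale differences

$$R_v=\mathbb E[F\mid a_1,\dots,a_v]-\mathbb E[F\mid a_1,\dots,a_{v-1}]-\mathbb E[F\mid a_v]+\mathbb EF.$$

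Given $a_v$, the variable $R_v$ has mean zero and changes by at most $\eta/n$ when an earlier coordinate changes. The bounded differences inequality gives $\|R_v\|_q\le C\eta\sqrt{q/n}$ for $q\ge2$.

Martingale differences satisfy $\|\sum_vR_v\|_q^2\le(q-1)\sum_v\|R_v\|_q^2$ for $q\ge2$ (Rio, 2009). Hence $\|R\|_q\le Cq\eta$. For small $\eta$,

$$\mathbb E|e^R-1|\le\sum_{q\ge1}\frac{(Cq\eta)^q}{q!}\le C\eta,$$

which implies the bound in total variation. ∎
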